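\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath, amssymb, cite}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mr}[1]{\mathrm{#1}}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\rg}[1]{\mathring{#1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1, \, #2 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Dissipativity Estimation from Noise-Free Snapshots: \\ Minimax Rates Governed by the Regularity of the Storage Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\thispagestyle{empty}
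\pagestyle{empty}

\begin{abstract}
A storage function learned from data may violate the dissipative inequality between the sample points. We determine how small this violation can be made, relative to the \emph{squared} distance from the equilibrium, using $n$ noise-free uniform snapshots. Suppose that the dynamics and supply rate have Sobolev-type smoothness $s>d/2+1$ on a compact state--input region of dimension $d$, and that some storage function has a scale-invariant modulus of continuity $\omega$. A semidefinite program, which does not use $\omega$, then returns a kernel quadratic form whose relative violation is, with probability $1-\delta$, at most of order $\inf_{\eta\le t\le 1}\omega(t)/(1+\log(t/\eta))$, where $\eta=(\log(1/\delta)/n)^{s/d-1/2}$. On cubes, no estimator achieves a better order, whatever the modulus. The rate is $\eta$ when a kernel quadratic storage function exists, improving a bound of Ye and Tang whose exponent is at most $1/d$. It is $1/\log(1/\eta)$ when the storage function is only bounded by a multiple of $|x|^2$.
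\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
Dissipativity \cite{willems} expresses passivity, finite gain and related properties through one inequality between a storage function and a supply rate. The theory asks for no smoothness of the storage function, and there are real gaps between the existence of continuous, Lipschitz and differentiable ones \cite{rosier}. A computational method, on the other hand, has to search within a class of regular functions.

\par When a \emph{model} is available, one can search over piecewise affine functions, which succeeds for control-affine systems that are sufficiently strictly dissipative \cite{strong}. Kernel sums of squares exploit smoothness in enforcing pointwise inequalities \cite{rudi}, and have been applied to optimal control \cite{berthier}. When only \emph{data} are available, existing approaches use polynomial approximation with a bounded remainder \cite{martin} or statistical learning on trajectories \cite{ye-report}; see \cite{locicero} for the difficulties of the latter. In kernel-based predictive control, stability is transferred from a learned model to the plant through error bounds proportional to the distance from the equilibrium \cite{schimperna}.

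\par The closest work is that of Ye and Tang \cite{ye-tang}. They represent the storage function as a quadratic form in the features of a linear--radial kernel, and impose the dissipative inequality at $n$ random snapshots. Their main result \cite[Thm.~2]{ye-tang} states that, with probability $1-\delta$, the violation $w$ at every state--input pair $z\in\mR^d$ satisfies
\begin{equation}\label{eq:source}
\frac{w(z)}{|z|^2\vee|z|}\le c\left(\Big(\frac{\log(n/\delta)}{n}\Big)^{\alpha^*}+\frac{\log(4m/\delta)}{n^{1/3}}\right).
\end{equation}
Here $\alpha^*=\frac1d\wedge(\frac sd-\frac12)$, $s$ is the Sobolev index, and $m$ is the number of terms in the supply rate. This leaves three questions. The exponent never exceeds $1/d$, however smooth the system is. Near the origin the bound is linear in $|z|$, so that no quadratic margin of strictness can absorb it. Finally, the program must be feasible, and $c$ depends on the H\"older norm of the learned form.

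\par In this paper we answer these questions with a modified estimator. We keep the noise-free uniform sampling and the smoothness assumptions of \cite{ye-tang}, and drop the nonsingularity of $\mr D_xf$. Let
\begin{equation}\label{eq:eta}
\eta=\big(\log(1/\delta)/n\big)^{s/d-1/2},
\end{equation}
with $\delta\le1/4$ and $n/\log(1/\delta)$ large enough. The contributions are the following.
\begin{enumerate}
\item If $s>d/2+1$ and some storage function has modulus $\omega$ (Definition~\ref{def:modulus}), then one semidefinite program, the same for all $\omega$, achieves $w(z)\le C\Psi_\omega(\eta)|z|^2$ everywhere with probability $1-\delta$, where
\begin{equation}\label{eq:Psi}
\Psi_\omega(\eta)=\inf_{\eta\le t\le1}\frac{\omega(t)}{1+\log(t/\eta)}
\end{equation}
(Theorem~\ref{th:main}). If a kernel quadratic storage function exists, this reads $w(z)\le C\eta|z|^2$. Compared with \eqref{eq:source}, the cap $1/d$, the term $n^{-1/3}$, the factor $\log n$ and the linear scaling all disappear.
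\item The bound also covers discontinuous storage functions. Under the same smoothness, $v(x)\le M|x|^2$ suffices for the rate $1/\log(1/\eta)$. If such a system has a known quadratic margin of strictness, enough data give an \emph{exact} storage function (Corollary~\ref{cor:exact}).
\item When the state and input regions are cubes, the order $\Psi_\omega(\eta)$ cannot be improved by any estimator, for any $\omega$ (Theorem~\ref{th:lower}). In particular, the logarithmic rate is unavoidable, although the dynamics can be identified at a polynomial rate.
\end{enumerate}
The program has size polynomial in $n$ for fixed $s$ and $d$, but of high degree. Our results concern the amount of data needed, and we make no claim of numerical efficiency.

\par After the preliminaries in \S\ref{sec:prelim}, we study a robust form of the dissipative inequality in \S\ref{sec:robust}. The estimator and its error bound are given in \S\ref{sec:estimation}, the lower bound in \S\ref{sec:lower}, and conclusions in \S\ref{sec:conclusions}.\footnote{\emph{Notations:} $|\cdot|$ is the Euclidean norm, $\mB(z,r)$ is a closed ball, and $a\vee b$, $a\wedge b$ are the maximum and minimum. The operator $g_1\times g_2$ maps $g$ to $\ip{g_2}{g}g_1$. For a matrix-valued function, $\|\cdot\|_{C^{1/2}}$ is the sum of its supremum norm and its H\"older seminorm of exponent $1/2$. From \S\ref{sec:prelim} on, $c$ and $C$ are positive constants that may change between occurrences and depend only on $\mX,\mU,s,\kappa,m,R$, introduced there. They never depend on $n,\delta,\eta,M$ or $\omega$.}

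%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PRELIMINARIES}\label{sec:prelim}
We study the system
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k),\quad y_k=h(x_k,u_k),
\end{equation}
with $x_k\in\mX\subset\mR^{d_x}$, $u_k\in\mU\subset\mR^{d_u}$ and $d_x,d_u\ge1$. Both $\mX$ and $\mU$ are closures of bounded Lipschitz domains, and have $0$ as an interior point. The same then holds for $\mD=\mX\times\mU$. We write $z=(x,u)$ and $d=d_x+d_u$. The supply rate, evaluated at $(h(z),u)$, is denoted by $\sigma(z)$.

\subsection{Dissipativity and Regularity of Storage Functions}
\begin{definition}
A \emph{storage function} for $\sigma$ is a function $v:\mX\to[0,\infty)$ with $v(0)=0$ and
$$v(f(z))-v(x)\le\sigma(z),\quad\forall z\in\mD.$$
The \emph{violation} of a candidate $\hat v:\mX\to\mR$ is
$$w(z)=\hat v(f(z))-\hat v(x)-\sigma(z).$$
\end{definition}

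Since we compare $w(z)$ with $|z|^2$, we measure continuity in a way that respects quadratic scaling.
\begin{definition}\label{def:modulus}
A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(1)=1$ and $\omega(t)/t$ is nonincreasing. A function $v$ on $\mX$ is \emph{$(M,\omega)$-regular} if, for all $x\ne x'$ and with $\varrho=|x|\vee|x'|$,
$$|v(x)-v(x')|\le M\varrho^2\,\omega(|x-x'|/\varrho).$$
\end{definition}

We do not require $\omega(0+)=0$. For $\omega\equiv1$, a storage function is $(M,\omega)$-regular exactly when $v(x)\le M|x|^2$. Every modulus has $\omega(t)\ge t$ on $(0,1]$, and hence
\begin{equation}\label{eq:Psi.bounds}
\eta\le\Psi_\omega(\eta)\le\omega(\eta)\le1,\quad \eta\in(0,1].
\end{equation}
For $\omega(t)=t^\alpha$ with $0<\alpha\le1$, the inequality $e^{\alpha\lambda}\ge\alpha(1+\lambda)$ gives $\alpha\eta^\alpha\le\Psi_\omega(\eta)\le\eta^\alpha$. For $\omega\equiv1$, we have $\Psi_\omega(\eta)=1/(1+\log(1/\eta))$.

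\subsection{Linear--Radial Kernel and Kernel Quadratic Forms}
Fix an integer $s>d/2$. Following \cite{ye-tang}, let $\rg H^s(\mD)$ consist of the functions $g(z)=z^\top\gamma(z)$ with $\gamma\in H^s(\mD)^d$. The norm of $g$ is the least norm of such a \emph{coefficient} $\gamma$. Define $\rg H^s(\mX)$ likewise, with $H^s(\mX)$ normed as the reproducing kernel Hilbert space (RKHS) of a radial kernel $\kappa$, e.g., a Mat\'ern kernel \cite[Ch.~10]{wendland}. Then $\rg H^s(\mX)$ is the RKHS of the \emph{linear--radial kernel} $\rg\kappa(x,x')=(x^\top x')\kappa(x,x')$ \cite[Lem.~3]{ye-tang}.

\begin{assumption}\label{as:regular}
The map $f$ sends $\mD$ into $\mX$, and $\sigma=\sum_{j=1}^mq_j^{(0)}q_j^{(1)}$. The components of $f$ and all factors $q_j^{(0)},q_j^{(1)}$ belong to $\rg H^s(\mD)$, with norms at most $R$.
\end{assumption}

This assumption is in force throughout. Functions in $H^s(\mD)$ extend boundedly to $H^s(\mR^d)$ \cite[Ch.~VI]{stein}, and $s-d/2\ge1/2$. By Sobolev embedding,
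\begin{equation}\label{eq:FS}
f(z)=F(z)z,\quad\sigma(z)=z^\top S(z)z,
\end{equation}
with $\|F\|_{C^{1/2}},\|S\|_{C^{1/2}}\le C$. If $s>d/2+1$, then $F$ and $S$ are Lipschitz, so that for some $L\in[2,C]$,
\begin{equation}\label{eq:Lip}
\begin{aligned}
|f(z)-f(z')|&\le L|z-z'|,\\
|\sigma(z)-\sigma(z')|&\le L(|z|+|z'|)|z-z'|.
\end{aligned}
\end{equation}

\par Let $\rg\phi_x=\rg\kappa(x,\cdot)$. A bounded operator $P\succeq0$ on $\rg H^s(\mX)$ defines the \emph{kernel quadratic form} $v_P(x)=\ip{\rg\phi_x}{P\rg\phi_x}$. If $P=\sum_ig_i\times g_i$ has finite rank, then $v_P=\sum_ig_i^2$ and $\tr P=\sum_i\|g_i\|^2$. Taking least-norm coefficients $\gamma_i$ and $H_P=\sum_i\gamma_i\gamma_i^\top$, we get
\begin{equation}\label{eq:HP}
v_P(x)=x^\top H_P(x)x,\quad\|H_P\|_{C^{1/2}}\le C\tr P.
\end{equation}

\begin{remark}\label{rem:kqf}
Since $\|\rg\phi_x\|\le C|x|$, every kernel quadratic form is bounded by a multiple of $|x|^2$. If $s>d_x/2+1$, the unit ball of $\rg H^s(\mX)$ is uniformly Lipschitz, i.e., $\|\rg\phi_x-\rg\phi_{x'}\|\le C|x-x'|$. Then $v_P$ is $(C\|P\|,\omega)$-regular with $\omega(t)=t$. The condition $s>d_x/2+1$ follows from $s>d/2$ unless $d_u=1$ and $2s=d+1$.
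\end{remark}

Inequalities between such forms pass from a fine net to the whole region without losing the quadratic scaling. A \emph{$\tau$-net} of a set is a finite subset within distance $\tau$ of each of its points.
\begin{lemma}\label{lem:net}
Let $\tau\le1/4$, and let $\mbb Y$ be a $\tau$-net of a set $\Omega\supset\mB(0,\sqrt\tau)$. If $\zeta^\top H(\zeta)\zeta\le0$ on $\mbb Y$, then
$$\zeta^\top H(\zeta)\zeta\le6\tau^{1/4}\|H\|_{C^{1/2}}|\zeta|^2,\quad\forall\zeta\in\Omega.$$
\end{lemma}
\begin{proof}
For $\zeta\ne0$, put $\bar\zeta=(|\zeta|\vee\sqrt\tau)\zeta/|\zeta|\in\Omega$, and take $\zeta'\in\mbb Y$ within $\tau$ of $\bar\zeta$. Then $\zeta'\neq0$ and $|\zeta-\zeta'|\le2\sqrt\tau$. The unit vectors $e=\zeta/|\zeta|$ and $e'=\zeta'/|\zeta'|$ satisfy $|e-e'|\le2\tau/|\bar\zeta|\le2\sqrt\tau$. Hence $e^\top H(\zeta)e$ exceeds $e'^\top H(\zeta')e'\le0$ by at most $(4\sqrt\tau+\sqrt2\,\tau^{1/4})\|H\|_{C^{1/2}}$.
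\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{DISSIPATIVITY AS A ROBUST INEQUALITY}\label{sec:robust}
The data will determine $f(z)$ only up to an error of order $\eta|z|$. We therefore allow the state to jump from $z$ to any $x'\in\mX$, and charge for the deviation from $f(z)$. In this section $\eta\in(0,1]$ is a free parameter.

\subsection{Dissipativity Deficit}
For a map $g:\mD\to\mR^{d_x}$, let
$$\ell_g(z,x')=|z|^2+\eta^{-2}|x'-g(z)|^2.$$
The triangle inequality gives $|z|^2+|x'|^2\le C\ell_f(z,x')$, and
\begin{equation}\label{eq:compare}
\ell_g\le(2\vee(1+2A^2))\,\ell_{g'}\ \text{ if }\ |g-g'|\le A\eta|z|.
\end{equation}
A \emph{path} is a finite sequence $z_0,\dots,z_{N-1}\in\mD$, $x_N\in\mX$, with $N\ge1$, $z_k=(x_k,u_k)$ and $x_0=0$. It need not obey \eqref{eq:sys}.
\begin{definition}
The \emph{deficit} $J(\eta)$ is the least $\epsilon\ge0$ such that every path satisfies
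\begin{equation}\label{eq:J}
\textstyle\sum_{k<N}\big(\sigma(z_k)+\epsilon\,\ell_f(z_k,x_{k+1})\big)\ge0.
\end{equation}
\end{definition}

The least value exists because the condition is closed in $\epsilon$ and $\sigma\ge-C|z|^2$. Penalized sums along pseudo-orbits were used by Su, Thieullen and Yu \cite{su} to construct Lipschitz sub-actions on hyperbolic sets, where pseudo-orbits are shadowed by true orbits. Without hyperbolicity, we can follow a path by a true trajectory only for a logarithmic time. This is the origin of the denominator in \eqref{eq:Psi}.

\begin{lemma}\label{lem:J}
If $\sigma$ has an $(M,\omega)$-regular storage function, then $J(\eta)\le CM\omega(\eta)$. If also $s>d/2+1$, then
$$J(\eta)\le C(1+M)\Psi_\omega(\eta).$$
\end{lemma}
\begin{proof}
Let $v$ be the storage function and $t\in(0,1]$. Any modulus satisfies $\omega(t')\le\omega(t)(1+t'/t)$. With $e=|x-x'|$ and $\varrho=|x|\vee|x'|\le|x|+e$, this gives
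\begin{equation}\label{eq:key}
\begin{aligned}
|v(x)-v(x')|&\le M\omega(t)(\varrho^2+\varrho e/t)\\
&\le4M\omega(t)\big(|x|^2+e^2/t^2\big).
\end{aligned}
\end{equation}
Applying \eqref{eq:key} to the points $f(z)$ and $x'$ with $t=\eta$, we obtain $v(x')-v(x)\le\sigma(z)+CM\omega(\eta)\ell_f(z,x')$. Summation along a path proves the first claim.

\par For the second claim, fix $t\in[\eta,1]$ and put
$$T=1+\lfloor\log(t/\eta)/\log(4L)\rfloor.$$
Then $T\ge c(1+\log(t/\eta))$. Since $(4L)^{T-1}\le t/\eta$ and $T^3\le16^{T-1}$, we also have
\begin{equation}\label{eq:T}
T^3L^{2T}/t^2\le L^2/\eta^2.
\end{equation}
Take a path and write $b_k=x_{k+1}-f(z_k)$. Among the $T$ residue classes modulo $T$ in $\{1,\dots,N-1\}$, choose one, $\mbb I$ (possibly empty), such that
\begin{equation}\label{eq:cuts}
\textstyle\sum_{k\in\mbb I}|x_k|^2\le T^{-1}\sum_{k<N}|z_k|^2.
\end{equation}
Cutting the path at the times in $\mbb I$ produces blocks of length at most $T$.

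\par On a block $i\le k<j$, consider the true trajectory with $\bar x_i=x_i$, $\bar z_k=(\bar x_k,u_k)$ and $\bar x_{k+1}=f(\bar z_k)$. By \eqref{eq:Lip}, the distances $e_k=|\bar x_k-x_k|$ obey $e_{k+1}\le Le_k+|b_k|$. As $L\ge2$, the Cauchy--Schwarz inequality yields
$$\textstyle e_k^2\le E:=L^{2T}\sum_{l=i}^{j-1}|b_l|^2,\quad i\le k\le j.$$
Again by \eqref{eq:Lip},
$$\begin{aligned}
|\sigma(z_k)-\sigma(\bar z_k)|&\le L(2|z_k|e_k+e_k^2)\\
&\le (Lt/T)|z_k|^2+2LTE/t.
\end{aligned}$$
The dissipative inequality along the true trajectory now gives
$$\sum_{k=i}^{j-1}\Big(\sigma(z_k)+\frac{Lt}{T}|z_k|^2\Big)\ge v(\bar x_j)-v(x_i)-\frac{2LT^2}{t}E.$$
On the last block we use $v(\bar x_N)\ge0$. On every other block, $j\in\mbb I$ and \eqref{eq:key} gives
$$v(\bar x_j)\ge v(x_j)-4M\omega(t)(|x_j|^2+E/t^2).$$
Add over the blocks. The values of $v$ cancel, and $v(x_0)=0$. Using \eqref{eq:cuts} and $t\le\omega(t)$, we find that $-\sum_{k<N}\sigma(z_k)$ is at most
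$$\frac{(4M+2L)\,\omega(t)}{T}\sum_{k<N}\Big(|z_k|^2+\frac{T^3L^{2T}}{t^2}|b_k|^2\Big).$$
By \eqref{eq:T}, $J(\eta)\le L^2(4M+2L)\omega(t)/T$. It remains to take the infimum over $t$.
\end{proof}

\subsection{Existence of Kernel Quadratic Certificates}
The next result turns the path condition \eqref{eq:J} into a kernel quadratic form with controlled trace. It starts from the required supply of Willems \cite{willems}, taken for the system with jumps.

\begin{theorem}[Robust kernel quadratic certificate]\label{th:exist}
Let $\eta\in(0,1]$ and $\epsilon=J(\eta)\vee\eta$. There is a finite-rank $P\succeq0$ with $\tr P\le C\epsilon\eta^{-16s-2}$ such that, on $\mD\times\mX$,
\begin{equation}\label{eq:robust}
v_P(x')-v_P(x)\le\sigma(z)+C\epsilon\,\ell_f(z,x').
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: the required supply.} By \eqref{eq:FS}, we can choose $r=c\eta^2$ so that $\mB(0,r)\subset\mD$ and, on this ball, $F$ and $S$ differ from $F(0)$ and $S(0)$ by at most $\eta$. Let $\tilde f$ and $\tilde\sigma$ equal $F(0)z$ and $z^\top S(0)z$ on the ball, and $f$ and $\sigma$ elsewhere. Give each step the cost
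$$\beta(z,x')=\tilde\sigma(z)+5\epsilon\,\ell_{\tilde f}(z,x').$$
By \eqref{eq:compare}, $\ell_f$ and $\ell_{\tilde f}$ agree within a factor $3$. Also $|\tilde\sigma-\sigma|\le\epsilon|z|^2$, so
\begin{equation}\label{eq:beta}
\sigma+\epsilon\ell_f+\epsilon|z|^2\le\beta\le\sigma+16\epsilon\ell_f.
\end{equation}
Together with \eqref{eq:J}, this shows that every path satisfies
\begin{equation}\label{eq:coercive}
\textstyle\sum_{k<N}\beta(z_k,x_{k+1})\ge\epsilon\sum_{k<N}|z_k|^2.
\end{equation}
Let $V(x)$ be the infimum of the total cost over paths ending at $x$. The one-step path with $z_0=0$, and the extension of a path by one step, give
\begin{equation}\label{eq:V}
\begin{gathered}
0\le V(x)\le5\epsilon\eta^{-2}|x|^2,\\
V(x')-V(x)\le\beta(z,x').
\end{gathered}
\end{equation}
Moving only the endpoint of a path from $x$ to $x'$ changes its cost by at most $C\epsilon\eta^{-2}|x-x'|$. Hence $V$ is Lipschitz with constant $C\epsilon\eta^{-2}$.

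\par \emph{Step 2: $V$ is quadratic near the origin.} Define $V_0$ like $V$, but with unconstrained states and inputs, and with $F(0)z$ and $z^\top S(0)z$ used everywhere. Any unconstrained path can be scaled into $\mB(0,r)$, so \eqref{eq:coercive} holds for this problem by homogeneity. For a fixed length $N$, its least cost is a partial minimum of a nonnegative quadratic form, and thus a quadratic form in $x$. These forms are nonincreasing in $N$, because a path may first wait at the origin at no cost. Their limit is $V_0(x)=x^\top Qx$, with $0\preceq Q\preceq5\epsilon\eta^{-2}I$.

\par In either problem, only paths of cost at most $5\epsilon\eta^{-2}|x|^2$ matter. By \eqref{eq:coercive}, they have $|z_k|\le\sqrt5|x|/\eta$. If $|x|\le r':=r\eta/3$, they stay in $\mB(0,r)$, where the two problems coincide. Hence $V(x)=x^\top Qx$ for $|x|\le r'$.

\par \emph{Step 3: a sum of squares.} Fix a smooth $\chi$, supported in $[-1,1]^{d_x}$, with $\sum_{j\in\mbb Z^{d_x}}\chi(\cdot-j)^2=1$. Put $\chi_j(x)=\chi(x/\nu-j)$, where $\nu=c\eta^8\le1$ is such that each support has diameter at most $r'/2$. At most $C\nu^{-d_x}$ supports meet $\mX$, and we keep only those. If the support of $\chi_j$ lies in $\mB(0,r')$, set $Q_j=Q$. Otherwise pick $\xi_j\in\mX$ in the support, and set $Q_j=V(\xi_j)|\xi_j|^{-2}I$.

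\par Let $x\in\mX$ lie in the support of $\chi_j$. In the first case, $x^\top Q_jx=V(x)$. In the second, $|x|\ge r'/2\ge c\eta^3$, and
$$\begin{aligned}
|x^\top Q_jx-V(x)|&\le|V(\xi_j)-V(x)|+\frac{5\epsilon}{\eta^2}\big||x|^2-|\xi_j|^2\big|\\
&\le C\epsilon\eta^{-2}\nu\le C\epsilon|x|^2.
\end{aligned}$$
Define $g_{jk}(x)=\chi_j(x)(Q_j^{1/2}x)_k$ for $1\le k\le d_x$, and $P=\sum_{j,k}g_{jk}\times g_{jk}$. Then $v_P(x)=\sum_j\chi_j(x)^2x^\top Q_jx$ differs from $V(x)$ by at most $C\epsilon|x|^2$. Now \eqref{eq:robust} follows from \eqref{eq:V}, \eqref{eq:beta} and $|x|^2+|x'|^2\le C\ell_f$. Finally, $\|g_{jk}\|^2\le C\epsilon\eta^{-2}\nu^{d_x-2s}$, so that $\tr P\le C\epsilon\eta^{-2}\nu^{-2s}\le C\epsilon\eta^{-16s-2}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{DATA-DRIVEN ESTIMATION AND ITS GENERALIZATION ERROR}\label{sec:estimation}
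From now on, $z_1,\dots,z_n$ are independent uniform points of $\mD$, and $\eta$ is given by \eqref{eq:eta}. As in \cite{ye-tang}, we observe the exact values of $f$ and of the factors $q_j^{(0)},q_j^{(1)}$ at these points.

\subsection{Estimation of $f$ and $\sigma$ by Local Polynomial Weights}
We adapt the norming-set construction of \cite[Ch.~3]{wendland} so that the error vanishes at the origin. Let $\mc P$ be the space of polynomials on $\mR^d$ of degree at most $s$ with $p(0)=0$. For a constant $\Lambda$, call a radius $r$ \emph{admissible} at $z\in\mD$ if there are weights $a_i$, zero unless $z_i\in\mB(z,r)$, such that
\begin{equation}\label{eq:weights}
\begin{gathered}
\textstyle\sum_ia_ip(z_i)=p(z),\quad\forall p\in\mc P,\\
\textstyle\sum_i|a_i||z_i|\le\Lambda|z|.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:admissible}
There are $\Lambda,c_1,r_*>0$, depending only on $\mD$ and $s$, such that $r\in(0,r_*]$ is admissible at $z$ whenever each point of $\mD\cap\mB(z,r)$ is within $c_1r$ of a sample point.
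\end{lemma}
\begin{proof}
Write $\mB=\mB(z,r)$. By the interior cone condition, for $r\le r_*$ the set $\mD\cap\mB(z,r/2)$ contains a ball $\mB'$ of radius $c_0r$. By scaling and the equivalence of norms on polynomials of degree at most $s$,
$$\textstyle\|p\|_*:=\sup_{\mB}|p|+r\sup_{\mB}|\nabla p|\le C_1\sup_{\mB'}|p|,$$
with $C_1\ge1$. Take $c_1=1/(2C_1)$. Each point of $\mB'$ is within $c_1r$ of a sample point in $\mB$. Hence $\sup_{\mB'}|p|\le\max_{z_i\in\mB}|p(z_i)|+c_1\|p\|_*$, and so $\|p\|_*\le2C_1\max_{z_i\in\mB}|p(z_i)|$.

\par Let $p\in\mc P$. If $|z|\ge r$, then $|p(z)|\le\|p\|_*$ and $|z_i|\le2|z|$ on $\mB$. If $|z|<r$, then $0\in\mB$, so $|p(z)|\le(|z|/r)\|p\|_*$, and $|z_i|\le2r$ on $\mB$. In both cases,
$$|p(z)|\le4C_1|z|\max_{z_i\in\mB\setminus\{0\}}|p(z_i)|/|z_i|.$$
Thus $(p(z_i)/|z_i|)_i\mapsto p(z)$ is a well-defined functional of norm at most $4C_1|z|$ on a subspace of a finite-dimensional $\ell^\infty$ space. Its Hahn--Banach extension gives \eqref{eq:weights} with $\Lambda=4C_1$.
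\end{proof}

\par Fix this $\Lambda$, and let $r(z)$ be the least admissible radius at $z$. It can be found by linear programming, trying the distances $|z_i-z|$ in turn. With corresponding weights, put $\hat g(z)=\sum_ia_ig(z_i)$ for each observed function $g$. Put $\hat g(z)=0$ if no radius is admissible. This defines $\hat f$ and $\hat\sigma=\sum_j\hat q_j^{(0)}\hat q_j^{(1)}$.

\par A locally chosen radius avoids the factor $\log n$ caused by the largest hole in the sample. This idea is due to Krieg, Novak and Sonnleitner \cite{krieg}, who bound the expected, unweighted error. We need a weighted bound with high probability.

\begin{lemma}\label{lem:surrogate}
Let $0<\delta\le1/4$ and $n\ge C\log(1/\delta)$. With probability at least $1-\delta$, for all $z\in\mD$,
\begin{equation}\label{eq:surrogate}
|\hat f(z)-f(z)|\le C\eta|z|,\quad|\hat\sigma(z)-\sigma(z)|\le C\eta|z|^2.
\end{equation}
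\end{lemma}
\begin{proof}
Extend the least-norm coefficients $\gamma$ of the observed functions to $\mR^d$. Let $\mc E(\Omega)$ be the sum of the integrals over $\Omega$ of their squared derivatives of order $s$. Then $\mc E(\mR^d)\le C$. On $\mB=\mB(z,r)$, each $\gamma$ is uniformly within $Cr^{s-d/2}\mc E(\mB)^{1/2}$ of a vector $\pi$ of polynomials of degree less than $s$ \cite[Prop.~4.3.2]{brenner}. Applying \eqref{eq:weights} to $p(\zeta)=\zeta^\top\pi(\zeta)$ gives
\begin{equation}\label{eq:local}
|\hat g(z)-g(z)|\le C|z|\,r(z)^{s-d/2}\,\mc E\big(\mB(z,r(z))\big)^{1/2}.
\end{equation}

\par Let $r_k=2^kA(\log(1/\delta)/n)^{1/d}$, with a constant $A$ chosen below. The lower bound on $n$ ensures $r_0\le r_*$. Let $k_*$ be the last index with $r_k\le r_*$. For $0\le k\le k_*$, consider the cubes $\mbb K$ of a grid of side $r_k$ that meet $\mD$, and their closed $2r_k$-neighborhoods $\mbb K^+$. Call $\mbb K$ \emph{heavy} if $k=k_*$ or $\mc E(\mbb K^+)>2^{-k(2s-d)}$. The sets $\mbb K^+$ of one level have bounded overlap, and $r_{k_*}>r_*/2$. Hence level $k$ has at most $C2^{k(2s-d)}$ heavy cubes.

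\par For each heavy cube, cover $\mD\cap\mbb K^+$ by at most $C$ balls of radius $c_1r_k/2$ centered in $\mD$. By the cone condition, each ball misses the sample with probability at most $\exp(-cnr_k^d)$. The probability that any of them misses the sample is therefore at most
$$\textstyle C\sum_{k\ge0}2^{k(2s-d)}\,\delta^{\,cA^d2^{kd}}.$$
For a large enough constant $A$, this is at most $\delta$ for all $\delta\le1/4$. Outside this event, Lemma~\ref{lem:admissible} shows that $r_k$ is admissible at every point of $\mD$ in a heavy cube of level $k$.

\par In particular, $r(z)\le r_{k_*}$ for all $z$. If $r(z)\le r_0$, then \eqref{eq:local} is at most $C\eta|z|$. Otherwise $r_k<r(z)\le r_{k+1}$ for some $k<k_*$. A cube $\mbb K$ of level $k$ containing $z$ is then not heavy, and $\mB(z,r(z))\subset\mbb K^+$. So \eqref{eq:local} is at most $C|z|r_{k+1}^{s-d/2}2^{-k(s-d/2)}\le C\eta|z|$. The bound for $\hat\sigma$ follows because each factor of $\sigma$ is bounded by $C|z|$.
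\end{proof}

\subsection{Estimation of the Storage Function}
Let $\tau=\eta^{64s+8}$, and choose a $\tau$-net $\mbb Y$ of $\mD\times\mX$ with at most $C\tau^{-d-d_x}$ points. No measurements are taken on this net. Let $\{\xi_i\}$ list all states that occur as $x$ or $x'$ in a point $(x,u,x')\in\mbb Y$, and put $G=[\rg\kappa(\xi_i,\xi_j)]$. A matrix $\Theta=[\theta_{ij}]\succeq0$ specifies the operator $P=\sum_{i,j}\theta_{ij}\rg\phi_{\xi_i}\times\rg\phi_{\xi_j}$, for which $\tr P=\tr(G\Theta)$ and
$$\textstyle v_P(x)=\sum_{i,j}\theta_{ij}\,\rg\kappa(\xi_i,x)\rg\kappa(\xi_j,x).$$
Both are linear in $\Theta$. We solve the semidefinite program
\begin{equation}\label{eq:SDP}
\begin{aligned}
\min_{\epsilon,\Theta}\ \ &\epsilon\\
\text{s.t.}\ \ &\epsilon\ge\eta,\quad\Theta\succeq0,\quad\tr(G\Theta)\le\epsilon\tau^{-1/4},\\
&v_P(x')-v_P(x)\le\hat\sigma(z)+\epsilon\,\ell_{\hat f}(z,x')\ \text{ on }\mbb Y.
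\end{aligned}
\end{equation}
It is feasible with $\Theta=0$ and large $\epsilon$. The minimum is attained, since a bound on $\epsilon$ confines $P$ to a compact set. Denote a solution by $(\hat\epsilon,\hat P)$, and let $\hat v=v_{\hat P}$. The estimator uses neither $R$, nor $M$, nor $\omega$.

\subsection{Generalization Error Bound}
\begin{theorem}[Violation of the learned storage function]\label{th:main}
Suppose that Assumption~\ref{as:regular} holds, $0<\delta\le1/4$ and $n\ge C\log(1/\delta)$. With probability at least $1-\delta$, the violation of $\hat v$ satisfies
\begin{equation}\label{eq:main}
w(z)\le C\hat\epsilon\,|z|^2,\quad\forall z\in\mD,
\end{equation}
and the optimal value $\hat\epsilon$ has the following properties.
\begin{enumerate}
\item[(i)] $c\,(J(\eta)\vee\eta)\le\hat\epsilon\le C\,(J(\eta)\vee\eta)$.
\item[(ii)] If $\sigma$ has an $(M,\omega)$-regular storage function, then $\hat\epsilon\le C(1+M)\,\omega(\eta)$.
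\item[(iii)] If in addition $s>d/2+1$, then $\hat\epsilon\le C(1+M)\,\Psi_\omega(\eta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We work on the event \eqref{eq:surrogate}. There, by \eqref{eq:compare}, $\ell_f$ and $\ell_{\hat f}$ agree within a constant factor. Since $\hat\epsilon\ge\eta$, the constraints of \eqref{eq:SDP} imply that, for some constant $C_2$,
$$\hat v(x')-\hat v(x)-\sigma(z)-C_2\hat\epsilon\,\ell_f(z,x')\le0\ \text{ on }\mbb Y.$$
By \eqref{eq:FS} and \eqref{eq:HP}, the left-hand side equals $\zeta^\top H(\zeta)\zeta$, where $\zeta=(z,x')$ and
$$\|H\|_{C^{1/2}}\le C(\tr\hat P+1+\hat\epsilon\eta^{-2})\le C\hat\epsilon\tau^{-1/4}.$$
The lower bound on $n$ makes $\tau$ small enough for Lemma~\ref{lem:net}. As $|\zeta|^2\le C\ell_f$, that lemma gives
$$\hat v(x')-\hat v(x)\le\sigma(z)+C\hat\epsilon\,\ell_f(z,x')\ \text{ on }\mD\times\mX.$$
Setting $x'=f(z)$ proves \eqref{eq:main}. Summing along a path gives $J(\eta)\le C\hat\epsilon$, which with $\hat\epsilon\ge\eta$ is the first inequality in (i).

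\par For the second, take $P$ from Theorem~\ref{th:exist}, and let $\Pi$ be the orthogonal projection onto the span of $\{\rg\phi_{\xi_i}\}$. As in the representer theorem of \cite{marteau}, the operator $\Pi P\Pi$ is specified by some $\Theta\succeq0$. Its trace is at most $\tr P$, and its quadratic form agrees with $v_P$ at every $\xi_i$. Since $\tau^{-1/4}=\eta^{-16s-2}$, \eqref{eq:robust} and \eqref{eq:surrogate} show that this $\Theta$ is feasible in \eqref{eq:SDP} with $\epsilon=C(J(\eta)\vee\eta)$. This completes (i). Claims (ii) and (iii) follow from (i), Lemma~\ref{lem:J} and \eqref{eq:Psi.bounds}.
\end{proof}

Combining (ii) with Remark~\ref{rem:kqf} gives the direct counterpart of \eqref{eq:source}.
\begin{corollary}\label{cor:kqf}
In Theorem~\ref{th:main}, suppose that $s>d_x/2+1$ and that some kernel quadratic form $v_P$ is a storage function for $\sigma$. Then, with probability at least $1-\delta$, for all $z\in\mD$,
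$$w(z)\le C(1+\|P\|)\Big(\frac{\log(1/\delta)}{n}\Big)^{s/d-1/2}|z|^2.$$
\end{corollary}

Because \eqref{eq:main} is quadratic down to the origin, a margin of strictness removes the violation entirely.
\begin{corollary}\label{cor:exact}
In Theorem~\ref{th:main}, let $s>d/2+1$. Suppose that $\sigma-\mu|z|^2$ has an $(M,\omega)$-regular storage function for some $\mu\in(0,1]$, and apply the estimator to this supply rate. If
\begin{equation}\label{eq:margin}
\mu\ge C(1+M)\Psi_\omega(\eta),
\end{equation}
then $\hat v$ is a storage function for $\sigma$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
The shifted supply rate satisfies Assumption~\ref{as:regular} with $m+d$ terms and norms at most $C$. The violation with respect to it is at most $\mu|z|^2$, by Theorem~\ref{th:main}(iii).
\end{proof}

\begin{remark}
For $\omega\equiv1$, condition \eqref{eq:margin} holds once $n\ge e^{C(1+M)/\mu}\log(1/\delta)$. Hence, for $s>d/2+1$, a quadratic margin and a storage function bounded by $M|x|^2$ imply that $\sigma$ has a finite-rank kernel quadratic storage function. For such strictly dissipative systems, this gives the necessity of the kernel formulation, which is left open in \cite[Rem.~3]{ye-tang}. It parallels the converse theorem of Peet \cite{peet} on polynomial Lyapunov functions.
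\end{remark}

\begin{remark}
The bound \eqref{eq:main} does not assume that the system is dissipative. Given an upper bound on $R$, it is an a posteriori certificate. Its proof needs only $\tau\le\eta^8$; the finer net is used to bound $\hat\epsilon$ from above.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A WORST-CASE EXAMPLE}\label{sec:lower}
We now construct two dissipative systems that the data may fail to distinguish. One transition of the first and one of the second form a cycle with negative total supply, so that no function can nearly certify both.

\begin{theorem}[Minimax lower bound]\label{th:lower}
Let $\mX=[-1,1]^{d_x}$, $\mU=[-1,1]^{d_u}$, and let $s>d/2$ be an integer. There are $c,C,R_0>0$, depending only on $d_x,d_u,s$, with the following property. For any modulus $\omega$, $0<\delta\le1/4$ and $n\ge C\log(1/\delta)$, put
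$$\mu=c\,\Psi_\omega(\eta),\quad y=\sqrt\mu\,x_1,\quad\sigma=|u|^2-y^2.$$
Then there are two $C^\infty$ maps $f_+$ and $f_-$ such that:
\begin{enumerate}
\item[(i)] both satisfy Assumption~\ref{as:regular} with $m=d_u+1$ and $R=R_0$, and $|\det\mr D_xf_\pm|\ge2^{-d_x-1}$;
\item[(ii)] for each, $\sigma-\mu|z|^2$ has a $(1,\omega)$-regular storage function, which is a finite-rank kernel quadratic form;
\item[(iii)] for any estimator $\hat v$, which may be randomized and may know $\sigma$ and $\omega$, one of the two systems has $w(z)\ge\mu$ at a point with $|z|=1$, with probability greater than $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here subscripts on $x$ denote components. Let $r=(\log(1/\delta)/(6n))^{1/d}$, and take $C$ so large that $r,\eta\le1/2$. Let $e_1$ be the first unit vector of $\mR^{d_x}$, and $z_\pm=(\pm e_1,0)$. Fix a smooth nonincreasing $\psi:\mR\to[0,1]$ with $\psi(0)=1$ and $\psi(1)=0$. Define
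$$\begin{aligned}
\lambda_\pm(z)&=1-\eta+\eta\,\psi(|z-z_\pm|^2/r^2),\\
f_\pm(z)&=\tfrac12\big(-(x_1+x_1^3)\lambda_\pm(z),\,x_2,\dots,x_{d_x}\big).
\end{aligned}$$
Since $f_-(z)=-f_+(-z)$ and $\sigma$ is even, it suffices to prove (i) and (ii) for $f_+$.

\par \emph{Smoothness.} We have $1/2\le\lambda_+\le1$, so $f_+$ maps $\mD$ into $\mX$. The $H^s$ norm of $\lambda_+$ is at most $C(1+\eta r^{d/2-s})\le C$. This bounds the norms of the components of $f_+$. The factors of $\sigma$ have bounded norms because $\mu\le1$. The function $\lambda_+$ is nondecreasing in $x_1$, and equals $1-\eta$ for $x_1\le0$. Hence the first diagonal entry of the triangular matrix $\mr D_xf_+$ is at most $-1/4$. The others equal $1/2$, and (i) follows.

\par \emph{Dissipativity.} For $\xi\in[-1,1]$, let
$$p(\xi)=1-\xi^2+\eta\,\xi^2(3-\xi)/8\in[\eta/4,1].$$
Write $\xi=x_1$ and $a=\xi^2$, and let $\xi^+$ be the first component of $f_+(z)$. Then $p(\xi)\le1-a+\eta a/2$, and
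$$(\xi^+)^2\le\lambda_+b,\quad\text{where } b:=a-a(1-a)/2.$$
If $\xi\ge0$, then $\xi^+\le0$, so $p(\xi^+)\ge1-(1-3\eta/8)b$. Using $\xi\ge a$, we get
$$p(\xi^+)-p(\xi)\ge\frac{a(1-a)}4+\frac{\eta a\xi}8\ge\frac a4\,p(\xi).$$
If $\xi<0$, then $\lambda_+=1-\eta$, so $p(\xi^+)\ge1-(1-\eta)b$, and
$$p(\xi^+)-p(\xi)\ge\frac{a(1-a)}4+\frac{\eta a}2\ge\frac a4\,p(\xi).$$
In both cases $\log p(\xi^+)-\log p(\xi)\ge\log(1+a/4)\ge a/5$. The nonnegative function
$$\textstyle v(x)=-10\mu\log p(x_1)+2\mu\sum_{k\ge2}x_k^2$$
therefore satisfies
$$\begin{aligned}
v(f_+(z))-v(x)&\textstyle\le-2\mu x_1^2-\frac32\mu\sum_{k\ge2}x_k^2\\
&\le\sigma(z)-\mu|z|^2.
\end{aligned}$$
As $-\xi^{-2}\log p(\xi)$ extends to a smooth positive function on $[-1,1]$, $v$ is a sum of $d_x$ squares of functions in $\rg H^s(\mX)$.

\par \emph{Regularity.} Let $x\ne x'$, $\varrho=|x|\vee|x'|$ and $t=|x-x'|/\varrho\le2$. Note that $t\le2\omega(t)$ and $|p(x_1)-p(x_1')|\le C\varrho^2t$. The quadratic part of $v$ changes by at most $C\mu\varrho^2t$. If $\varrho\le1/2$, so does the logarithmic part, because then $p\ge3/4$ at both points. If $\varrho>1/2$, the logarithmic part changes by at most $10\mu\log(1+Ct/\eta)$, and we claim that
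$$\Psi_\omega(\eta)\log(1+Ct/\eta)\le C'\omega(t)$$
for a constant $C'$. For $t\le\eta$, this follows from $\Psi_\omega(\eta)t/\eta\le\omega(\eta)t/\eta\le\omega(t)$. For $\eta\le t\le1$, it follows from the definition \eqref{eq:Psi}. For $1<t\le2$, it follows from the case $t=1$. Thus $v$ is $(1,\omega)$-regular when the constant in $\mu$ is small enough, which proves (ii).

\par \emph{Indistinguishability.} The maps $f_\pm$ agree outside the two balls $\mB(z_\pm,r)$, whose total probability is at most $r^d$. The sample misses both with probability at least
$$(1-r^d)^n\ge e^{-2nr^d}=\delta^{1/3}>2\delta.$$
Run the estimator on both systems with the same sample points and the same internal randomness. On the above event it returns the same $\hat v$. Since $f_\pm(z_\pm)=\mp e_1$ and $\sigma(z_\pm)=-\mu$, the two violations satisfy
$$w_\pm(z_\pm)=\hat v(\mp e_1)-\hat v(\pm e_1)+\mu.$$
Their sum is $2\mu$, so one of them is at least $\mu$. Hence one of the events $\{w_\pm(z_\pm)\ge\mu\}$ has probability greater than $\delta$.
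\end{proof}

Theorems~\ref{th:main} and~\ref{th:lower} together determine the minimax rate.
\begin{corollary}
On these cubes, fix $m\ge d_u+1$, $R\ge R_0$ and $M\ge1$, and let $0<\delta\le1/4$ and $n\ge C\log(1/\delta)$. Consider all systems that satisfy Assumption~\ref{as:regular} and have an $(M,\omega)$-regular storage function. The best bound on $\sup_{z\ne0}w(z)/|z|^2$ that an estimator can guarantee over this class, with probability $1-\delta$, is of order $\Psi_\omega(\eta)$. This holds for every modulus if $s>d/2+1$, and for $\omega(t)=t^\alpha$ with fixed $\alpha\in(0,1]$ if $s>d/2$.
\end{corollary}

\begin{remark}
The systems $f_\pm$ have nonsingular Jacobians and kernel quadratic storage functions, and the violation occurs where $|z|^2\vee|z|=1$. Taking $\omega\equiv1$ shows that a polynomial bound such as \eqref{eq:source} cannot hold with a constant determined only by the region, $s$, $m$, $R$, a lower bound on $|\det\mr D_xf|$, and an upper bound on $v(x)/|x|^2$. Some dependence on the continuity of the storage function is necessary.
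\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS}\label{sec:conclusions}
The error of dissipativity estimation from noise-free uniform snapshots has two sources. The smoothness of the system fixes the identification error $\eta$, and the regularity of the storage function converts it into the violation $\Psi_\omega(\eta)|z|^2$. For $s>d/2+1$, one semidefinite program over kernel quadratic forms attains this bound for all moduli at once, and on cubes the order is optimal.

\par Several limitations remain. The program \eqref{eq:SDP} is much larger than that of \cite{ye-tang}, and we have not tried to minimize its size. The states must be measured exactly. The cycle behind the lower bound lies on the boundary of $\mX$, and we do not know whether better rates are possible when $f(\mD)$ stays a fixed distance inside $\mX$. Finally, for $d/2<s\le d/2+1$, our upper and lower bounds match for H\"older moduli but not for all moduli.

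\end{document}
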